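# Best-Arm Identification with Knapsacks: When Is Fixed Sampling Minimax?

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker (DM) observes $K$ Gaussian treatments with known variances in continuous time, subject to hard resource constraints, and then implements one of them. For $K=2$, a deterministic allocation fixed in advance minimizes worst-case regret under every knapsack. We study when this remains true for $K\ge3$. For arbitrary variances and knapsacks, we prove that a fixed allocation can be minimax only if it is the Neyman allocation for every pair of treatments at once. Otherwise a two-stage experiment does strictly better. In particular, no fixed allocation is minimax when there are fewer resources than treatments. For allocations that estimate all means equally precisely, the pairwise condition is also sufficient, and we obtain the exact minimax policy, value and least favorable prior for every $K$. Together these results settle the question for all symmetric knapsacks. Without equal precision, we show that the pairwise condition need not suffice.

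## 1 Introduction

When can an experimenter with limited resources ignore her data while she collects them? Vemulapati (preprint) shows that with two treatments she always can. Whatever the resource constraints, worst-case regret is minimized by a fixed allocation, namely the one that estimates the difference in means most precisely. That paper leaves three or more treatments open.

Consider a trial of the three two-drug combinations of three drugs. Each drug is in limited supply, each patient uses one dose of each of two drugs, and the outcome variances are equal. Any two arms compete for a drug, so the DM can move resources toward an arm that looks promising. Our results imply that if the three stocks are equal, no adaptive scheme improves on an even split in worst-case regret. If they are unequal, every fixed allocation can be beaten.

Behind this example is a simple test. Call an allocation *pairwise Neyman* if, for every pair of treatments, it estimates their difference as precisely as the knapsack allows. We prove two theorems for Gaussian signals with known variances.

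1. If a pairwise Neyman allocation gives all sample means the same variance, it is exactly minimax among all adaptive policies, for every $K$ (Theorem 1).
2. For $K\ge 3$, any variances and any knapsack, a fixed allocation that is not pairwise Neyman is strictly beaten by a two-stage policy, whatever implementation rule accompanies it (Theorem 2).

The second theorem shows how exceptional the two-treatment case is. For $K\geq3$, fixed sampling can be minimax only if at least $K$ resources bind. It is minimax for every variance vector only if the knapsack amounts to a separate cap on each arm.

Each theorem faces an obstacle that is absent with two treatments. In the first, the DM is no longer indifferent between sampling rules, and we need a comparison inequality that holds under adaptive sampling. In the second, we have no formula for the minimax implementation rule when precisions differ, so we must derive its geometry from minimaxity alone.

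### 1.1 Outline

Section 2 reviews earlier work and Section 3 states the model. Section 4 gives the exact policies. Section 5 gives the necessary condition, its consequences and its limits. The appendices contain the complete proofs of the theorems and propositions.

## 2 Related literature

**Minimax policies for two treatments.** Adusumilli (2025) proves that the Neyman allocation is minimax in continuous time; see also Kato (2024). Vemulapati extends this to heterogeneous costs and knapsacks. Both continuous-time arguments use a two-point prior under which all ways of spending the budget are equally informative.

**Best-arm identification with resources.** Li and Cheung (2024, 2026) bound the probability of misidentification with many arms and several resources. Their results concern rates rather than exact minimax policies.

**The value of adaptivity.** With a single budget and many arms, elimination saves a factor of order $\log K$ over uniform sampling (Even-Dar et al. 2006). Imbens et al. (2025) show that with at least three arms, batched elimination dominates the completely randomized trial in a large-deviation sense. Maiti et al. (2026) compare orders of sample complexity in linear bandits, and Tao (2026) obtains exact results for estimating a common Bernoulli mean. These results do not identify the knapsacks for which fixed sampling is exactly minimax.

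**Selection with a fixed design.** The optimality of choosing the largest sample mean in a balanced fixed design is classical (Bahadur 1950; Hall 1959). Its worst-case regret was studied by Somerville (1954), and we include a proof of the formula we need. What Theorem 1 adds is optimality against adaptive designs.

**Techniques.** Lemma 1 adapts the interpolation proof of the Sudakov–Fernique inequality (Sudakov 1971; Fernique 1975) to adaptively chosen variances. Theorem 2 uses Hunt–Stein averaging (Lehmann and Romano 2005) and the sliding-ball argument familiar from maximum principles.

## 3 Setup

**Resources.** There are $K\ge2$ arms with unknown means $\mu\in\mathbb R^K$ and known variances $\sigma_a^2>0$. There are $D$ resources. The observation times must lie in
$$Q=\{q\in\mathbb R^K_{\ge0}: \mathrm Aq\le\rho\},$$
where $\mathrm A\in\mathbb R_{\ge0}^{D\times K}$ has no zero column and $\rho>0$.

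**Policies.** The DM chooses attention rates $\pi_a(t)$ from past data and observes
$$\mathrm dx_a=\mu_a\pi_a\,\mathrm dt+\sigma_a\sqrt{\pi_a}\,\mathrm dW_a,\qquad \mathrm dq_a=\pi_a\,\mathrm dt .$$
We use a formal definition that includes all such rules. A policy $\boldsymbol d$ is a filtered probability space $(\Omega,(\mathcal F_t)_{t\le1},\mathbb P_0)$ with three objects:

- continuous, adapted, nondecreasing processes $q_a$ with $q(0)=0$ and $q(1)\in Q$ almost surely;
- continuous martingales $x_a$, started at zero, with $\langle x_a,x_b\rangle=\sigma_a^2q_a1\{a=b\}$;
- an $\mathcal F_1$-measurable choice $\delta\in[K]$.

The law under $\mu$ is given by
$$\frac{\mathrm d\mathbb P_\mu}{\mathrm d\mathbb P_0}=\exp\sum_a\frac{\mu_ax_a(1)-\mu_a^2q_a(1)/2}{\sigma_a^2}.$$
The filtration may contain private randomization.

**Minimax regret.** Regret and its minimax value are
$$V(\boldsymbol d;\mu)=\max_a\mu_a-\mathbb E_\mu[\mu_\delta],\qquad V^*=\inf_{\boldsymbol d}\sup_{\mu\in\mathbb R^K}V(\boldsymbol d;\mu).$$
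A *fixed allocation* is a deterministic $q^*\in Q$. It is *minimax* if it attains $V^*$ together with some, possibly randomized, implementation rule. If some $q_a^*=0$, worst-case regret is infinite, so we consider only $q^*>0$.

**Pairwise Neyman allocations.** We call $q^*$ *pairwise Neyman* if it minimizes $\sigma_a^2/q_a+\sigma_b^2/q_b$ over $Q$ for every $a\ne b$. By strict convexity there is at most one such allocation. The definition is equivalent to the first-order conditions
$$\frac{\sigma_a^2}{(q_a^*)^2}(q_a-q_a^*)+\frac{\sigma_b^2}{(q_b^*)^2}(q_b-q_b^*)\le0\qquad\text{for all }q\in Q,\ a\ne b. \tag{1}$$
We call $q^*$ *balanced* if $q_a^*/\sigma_a^2$ is the same for all arms.

## 4 Minimax optimal policy – balanced allocations

**General approach.** Nature raises the mean of one arm, chosen uniformly at random. We show that against this prior, a bound on the total information about each pair of arms already determines the best that the DM can do.

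**Minimax-optimal policies.** Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define
$$\kappa_K=\max_{\Delta>0}\ \Delta\Big(1-\int\Phi(z+\Delta)^{K-1}\phi(z)\,\mathrm dz\Big),$$
and let $\Delta_K$ be a maximizer.

**Theorem 1.** *Suppose that*
$$\frac{q_a}{\sigma_a^2}+\frac{q_b}{\sigma_b^2}\le2\tau\qquad\text{for all }q\in Q,\ a\ne b. \tag{2}$$
*Then $V^*\ge\kappa_K/\sqrt\tau$. If in addition $q^*=(\tau\sigma_a^2)_a\in Q$, then $V^*=\kappa_K/\sqrt\tau$. In that case it is minimax to observe $q^*$ and implement the arm with the largest sample mean, and the uniform prior on $\{\Delta_Ke_a/\sqrt\tau:a\in[K]\}$ is least favorable.*

For a balanced $q^*$, conditions (1) and (2) coincide. Every balanced pairwise Neyman allocation is therefore minimax.

**Proof sketch of Theorem 1.** Under (2), at most one arm can ever exceed precision $\tau$, and its excess lowers the precision available to every other arm by the same amount. The marginal value of information about an arm is a sum of nonnegative terms, one for each rival. Each term also enters the marginal value of that rival. No arm is therefore worth more than all the others together, and the exchange never pays. Appendix A turns this into a supermartingale argument.

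### 4.1 Discussion

Condition (2) lets the DM double the precision of any one arm, and choose that arm after seeing data. Theorem 1 says that this freedom is worth nothing in the worst case.

The lower bound applies to every knapsack, since (2) always holds for some $\tau$. Its constant cannot be improved for any $K$.

## 5 Minimax optimality – general knapsacks

### 5.1 A necessary condition

**Theorem 2.** *Let $K\ge3$, and let the variances and the knapsack be arbitrary. If a fixed allocation $q^*$ is not pairwise Neyman, then some two-stage policy has strictly smaller worst-case regret than $q^*$ combined with any implementation rule.*

**Proof sketch of Theorem 2.** Suppose no two-stage policy improves on $q^*$. We construct a prior under which the minimax rule for $q^*$ is Bayes and no two-stage policy lowers Bayes regret. We then show that, far from the origin, this rule selects any arm with a sufficiently large lead.

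For a given pair $a,b$, we slide a large ball from the region where $a$ is selected toward the region where $b$ is selected. At the first contact, the decision depends locally on a single contrast of the sample means, which is close to the difference between $a$ and $b$. If the knapsack allowed that difference to be measured more precisely, the DM would gain by redirecting her last resources whenever her data landed near the contact point. Appendix B gives the details.

### 5.2 Consequences

**Corollary 1.** *Let $K\ge3$. No fixed allocation is minimax if $\operatorname{rank}\mathrm A<K$. The same holds if some arm uses only resources that are each used by at least three arms.*

*Proof.* By (1), a pairwise Neyman $q^*$ maximizes over $Q$ a linear function with coefficient vector $w_ae_a+w_be_b$, where $w_a=\sigma_a^2/(q_a^*)^2$. Since $q^*>0$, linear programming duality writes this vector as a nonnegative combination of binding rows of $\mathrm A$. These vectors span $\mathbb R^K$ when $K\ge3$, so the binding rows have rank $K$. The rows in the combination vanish outside $\{a,b\}$, and at least one is positive at $a$. ∎

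**Corollary 2.** *Let $K\ge3$.*

*(a) A balanced allocation is minimax if and only if it is pairwise Neyman.*

*(b) Suppose the variances are equal and $Q$ is invariant under permutations of the arms. Let $\bar q=\max\{t:t\mathbf 1\in Q\}$. Some fixed allocation is minimax if and only if $\max_{q\in Q}(q_1+q_2)=2\bar q$.*

*Proof.* Part (a) combines the two theorems. In (b), uniqueness forces a pairwise Neyman allocation to be symmetric, and hence equal to $\bar q\mathbf 1$. ∎

For unbalanced allocations, a stronger condition is sufficient.

**Proposition 1.** *Let $K\ge2$. If $q^*>0$ minimizes $\sum_ac_a^2\sigma_a^2/q_a$ over $Q$ for every $c$ with $\sum_ac_a=0$, then $q^*$ is minimax.*

**Corollary 3.** *Let $K\ge3$. A knapsack admits a minimax fixed allocation for every variance vector if and only if $Q$ is a box $\prod_a[0,\bar q_a]$.*

*Proof.* The upper corner of a box satisfies Proposition 1. Conversely, suppose a pairwise Neyman allocation $q^*(\sigma)$ exists for every $\sigma$. For distinct $a,b,c$, the coordinate $q_a^*$ is a function of $\sigma_a/\sigma_b$ alone and also of $\sigma_a/\sigma_c$ alone. It is therefore constant. Letting $\sigma_b\to0$ in (1) gives $q_a\le q_a^*$ throughout $Q$. ∎

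Balance cannot be dropped from Corollary 2(a).

**Proposition 2.** *Let $K=3$, $\sigma_a=1$, $v=(1,\eta,\eta)$ and*
$$Q=\{q\ge0:v_a^2q_a+v_b^2q_b\le v_a+v_b\text{ for all }a\ne b\}.$$
*The allocation $q_a^*=1/v_a$ is pairwise Neyman. For all sufficiently small $\eta>0$, no fixed allocation is minimax.*

#### 5.2.1 Discussion

With two arms there is only one contrast, and some allocation is optimal for it. Proposition 1 thus recovers the history independence found by Vemulapati. With more arms, one allocation must solve $\binom K2$ optimization problems at once.

In the drug example, each pair of arms has exactly one resource that the third arm does not use. The proof of Corollary 1 shows that this resource must bind and that the two arms must receive equal shares of it. This is possible for all three pairs exactly when the stocks are equal, and Theorem 1 then applies.

Theorem 2 does not quantify the gain from adapting. It also does not cover designs that draw their allocation at random before the experiment.

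## 6 Conclusion

With three or more Gaussian treatments, a fixed allocation is minimax only if it is optimal for every two-treatment comparison. For balanced allocations this condition is also sufficient and yields the exact minimax policy. Whether fixed sampling is minimax remains undecided only for knapsacks whose pairwise Neyman allocation exists, is unbalanced, and is not optimal for all contrasts. Proposition 2 shows that a criterion for those knapsacks must involve more than pairs.

## References

Adusumilli, Karun. 2025. "How to Sample and When to Stop Sampling: The Generalized Wald Problem and Minimax Policies." *Review of Economic Studies*. arXiv:2210.15841.

Bahadur, R. R. 1950. "On a Problem in the Theory of k Populations." *Annals of Mathematical Statistics* 21: 362–375.

Even-Dar, Eyal, Shie Mannor, and Yishay Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems." *Journal of Machine Learning Research* 7: 1079–1105.

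Fernique, Xavier. 1975. "Régularité des trajectoires des fonctions aléatoires gaussiennes." *Lecture Notes in Mathematics* 480: 1–96.

Hall, W. J. 1959. "The Most-Economical Character of Some Bechhofer and Sobel Decision Rules." *Annals of Mathematical Statistics* 30: 964–969.

Imbens, Guido, Chao Qin, and Stefan Wager. 2025. "Admissibility of Completely Randomized Trials: A Large-Deviation Approach." Preprint.

Kato, Masahiro. 2024. "Minimax Optimal Simple Regret in Two-Armed Best-Arm Identification." arXiv:2412.17753.

Lehmann, E. L., and Joseph P. Romano. 2005. *Testing Statistical Hypotheses*. 3rd ed. Springer.

Li, Zitian, and Wang Chi Cheung. 2024. "Best Arm Identification with Resource Constraints." *AISTATS*. arXiv:2402.19090.

Li, Zitian, and Wang Chi Cheung. 2026. "Learning with a Budget: Identifying the Best Arm with Resource Constraints." arXiv:2602.24146.

Maiti, Arnab, Yunbei Xu, and Kevin Jamieson. 2026. "On the Power of Adaptivity for ε-Best Arm Identification in Linear Bandits." arXiv:2605.15663.

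Somerville, Paul N. 1954. "Some Problems of Optimum Sampling." *Biometrika* 41: 420–429.

Sudakov, V. N. 1971. "Gaussian Random Processes and Measures of Solid Angles in Hilbert Space." *Soviet Mathematics Doklady* 12: 412–415.

Tao, Shengye. 2026. "The Minimax Value of Outcome Feedback in Budget-Constrained Adaptive Sampling." arXiv:2611.28252.

Vemulapati, Abhijith. "Best-Arm Identification with Knapsacks: Minimax Policies." Preprint.

## A Proof of Theorem 1

In all appendices we divide $x_a$ and $q_a$ by $\sigma_a^2$. This reduces the problem to $\sigma_a=1$ without changing the means.

**Lemma 1.** *Let $M_1,\dots,M_K$ be orthogonal continuous martingales started at zero, with quadratic variations $u_a$. Suppose $u_a(1)+u_b(1)\le2s$ almost surely for all $a\ne b$. Then, for independent standard normal $Z_a$,*
$$\mathbb E\max_ae^{M_a(1)-u_a(1)/2}\le\mathbb E\max_ae^{\sqrt sZ_a-s/2}.$$

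*Proof.* For $\ell,w\in(0,\infty)^K$, let
$$U(\ell,w)=\mathbb E\max_a\ell_ae^{\sqrt{w_a}Z_a-w_a/2}.$$
This function is smooth, and $\partial_{w_a}U=\frac12\ell_a^2\partial^2_{\ell_a}U$. The derivative $\partial_{\ell_a}U$ is the expectation of $e^{\sqrt{w_a}Z_a-w_a/2}$ on the event that $a$ attains the maximum, so it decreases in $\ell_b$ for $b\neq a$. Hence
$$c_{ab}:=-\tfrac12\ell_a\ell_b\,\partial_{\ell_a}\partial_{\ell_b}U$$
is symmetric and nonnegative for $a\ne b$. Since $\partial_{\ell_a}U$ is homogeneous of degree zero in $\ell$,
$$\partial_{w_a}U=\sum_{b\ne a}c_{ab}. \tag{3}$$

Define the moving targets
$$T_a=s+(u_a-s)_+-\sum_{b\ne a}(u_b-s)_+ .$$
At most one $u_a$ exceeds $s$. If one does, then $T_a=u_a$, and $T_b=2s-u_a\ge u_b$ for $b\ne a$. Otherwise all targets equal $s$. Thus $T\ge u$ at all times. Moreover,
$$T_a+T_b=2s-2\sum_{c\ne a,b}(u_c-s)_+$$
is nonincreasing in time.

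Fix $\varepsilon>0$, and put $L_a=e^{M_a-u_a/2}$ and $w_a=T_a-u_a+\varepsilon$. By Itô's formula and (3), the finite-variation part of $\mathrm dU(L,w)$ is
$$\sum_a\partial_{w_a}U\,\mathrm dT_a=\sum_{a<b}c_{ab}\,\mathrm d(T_a+T_b)\le0 .$$
So $U(L,w)$ is a nonnegative local supermartingale, and hence a supermartingale. Jensen's inequality gives $U(L,w)\ge\max_aL_a$. Therefore $\mathbb E\max_aL_a(1)\le U(\mathbf 1,(s+\varepsilon)\mathbf 1)$. Let $\varepsilon\to0$. ∎

**Lemma 2.** *For independent $X_a\sim N(\mu_a,1)$, the rule $\arg\max_aX_a$ has worst-case regret $\kappa_K$.*

*Proof.* We use induction on $K$, with $\kappa_1=0$. Let arm 1 be best and write $g_a=\mu_1-\mu_a$. Regret is $r=\sum_ag_aP_a$, where $P_a$ is the probability of selecting $a$. Its maximum over $g_2=\dots=g_K$ is $\kappa_K$, which is strictly increasing in $K$.

If some gaps diverge along a sequence, their terms vanish, because $P_a\le\Phi(-g_a/\sqrt2)$. The limit superior of $r$ is then at most $\kappa_{K-1}$. So $r$ attains its supremum.

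Let $\lambda=\phi/\Phi$, $\lambda_a(y)=\lambda(y-\mu_a)$ and $F(y)=\prod_b\Phi(y-\mu_b)$. Then $P_a=\int\lambda_aF$, and $\partial P_b/\partial g_a=\int\lambda_a\lambda_bF$ for $b\ne a$. Since $\sum_bP_b=1$, for $a\neq1$ we have
$$\frac{\partial r}{\partial g_a}=\int G_a\lambda_aF,\qquad G_a=1-\sum_b(g_a-g_b)\lambda_b .$$
The function $\lambda$ is decreasing. It is also log-concave, since $(\log\lambda)''(y)=-\operatorname{Var}(Z\mid Z\le y)$.

At a maximizer, let $a$ have the largest gap, so that $\int G_a\lambda_aF=0$. Suppose $g_c<g_a$ for some $c\ne1$. Both $G_a$ and $\lambda_c/\lambda_a$ are increasing, so Chebyshev's association inequality gives $\int G_a\lambda_cF\ge0$. Since $G_c>G_a$, we obtain $\partial r/\partial g_c>0$, a contradiction. Hence $g_2=\dots=g_K$. ∎

*Proof of Theorem 1.* Take the uniform prior on $\{\Delta e_a\}$ with $\Delta=\Delta_K/\sqrt\tau$. The Bayes regret of a policy is $\Delta(1-\mathbb E_0[L_\delta]/K)$, where $L_a=e^{\Delta x_a(1)-\Delta^2q_a(1)/2}$. By (2) and Lemma 1 with $s=\Delta_K^2$,
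$$\frac1K\mathbb E_0[L_\delta]\le\frac1K\mathbb E\max_ae^{\Delta_KZ_a-\Delta_K^2/2}=\int\Phi(z+\Delta_K)^{K-1}\phi(z)\,\mathrm dz .$$
Every policy therefore has Bayes regret at least $\kappa_K/\sqrt\tau$. If $\tau\mathbf 1\in Q$, Lemma 2 and scaling show that the stated policy has regret at most $\kappa_K/\sqrt\tau$ at every $\mu$. ∎

## B Proof of Theorem 2

Fix $q^*>0$ and put $v_a=1/q_a^*$. Give $\mathbb R^K$ the inner product $\langle x,y\rangle=\sum_aq_a^*x_ay_a$, with norm $\|\cdot\|$. Gradients refer to this inner product. Let $H=\mathbf 1^\perp$, and let $\Pi$ be the orthogonal projection onto $H$. The vector $h_{ab}=v_ae_a-v_be_b$ lies in $H$ and satisfies $\langle h_{ab},x\rangle=x_a-x_b$. If $X$ is the vector of sample means under $q^*$, then $\Pi X$ is a standard Gaussian vector in $H$ centered at $\Pi\mu$.

A policy is *invariant* if adding a common constant to all observed means does not change its choices. Its regret is then a continuous function of $\Pi\mu$.

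For a nonempty $S\subseteq[K]$, let $\bar V_S$ be the minimax regret of choosing among the arms in $S$ from $(X_a)_{a\in S}$. An invariant rule $\delta_S$ attains it. Indeed, the selection probabilities form a weak\*-compact convex set in $L^\infty$, on which regret at each $\mu$ is continuous and affine. So a minimax rule exists. Averaging it over common shifts in $[-n,n]$ and taking a weak\* limit makes it invariant. Write $\bar V=\bar V_{[K]}$ and $\delta=\delta_{[K]}$.

We use two classes of invariant policies, both closed under randomization.

- Policies in $\mathcal D_0$ use the fixed allocation $q^*$.
- Policies in $\mathcal D_1\supseteq\mathcal D_0$ first observe $\beta q^*$, for a possibly random $\beta\in[\frac12,1]$ chosen in advance. They then choose $q\in Q$ from the data and observe $(1-\beta)q$. Convexity of $Q$ makes them feasible.

### B.1 A least favorable prior

**Lemma 3.** *Suppose $V':=\max_{S\subsetneq[K]}\bar V_S<\bar V$. Let $\mathcal D$ be $\mathcal D_0$ or $\mathcal D_1$, and suppose all its members have worst-case regret at least $\bar V$. Then there is a probability measure $p$ on $H$ under which Bayes regret is at least $\bar V$ for every member of $\mathcal D$ with bounded regret, and for every member of $\mathcal D_0$.*

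*Proof.* The bounded regret functions of $\mathcal D$ form a convex subset of $C_b(H)$ that is disjoint from the open convex set $\{f:\sup f<\bar V\}$. Separation gives a positive linear functional $\Lambda$ with $\Lambda1=1$ and $\Lambda V(\boldsymbol d;\cdot)\ge\bar V$ for all of them. On compactly supported functions, $\Lambda$ is integration against a measure $p$ of mass $\alpha\le1$. We must show that no mass escapes to infinity.

For $y\in\mathbb R^K$, sort the coordinates in decreasing order. Let $S_\ell(y)$ be the set of arms above the first gap larger than $\ell$, or $[K]$ if there is none. Let $Y$ be the sample means from the first $q^*/2$ units of observation.

Given $\boldsymbol d\in\mathcal D$ with bounded regret, define $\boldsymbol d_L\in\mathcal D$ as follows. Draw $\ell$ uniformly from $[L,2L]$ and put $S=S_\ell(Y)$. If $S=[K]$, follow $\boldsymbol d$. Otherwise complete the allocation $q^*$ and use $\delta_S$. We claim that, uniformly in $\mu$ as $L\to\infty$,
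$$V(\boldsymbol d_L;\mu)\le\chi_L(\mu)V(\boldsymbol d;\mu)+(1-\chi_L(\mu))V'+o(1), \tag{4}$$
where $\chi_L(\mu)=\mathbb P(S_\ell(\mu)=[K])$.

The realized loss is at most $2KL+2|Y-\mu|_\infty$, so the event $|Y-\mu|_\infty\ge\sqrt L/2$ contributes $o(1)$. Outside this event, $S$ contains a best arm. There are then two cases.

- If $\ell$ is farther than $\sqrt L$ from every consecutive gap of the sorted $\mu$, then $S=S_\ell(\mu)$. This case gives the first two terms of (4).
- The remaining values of $\ell$ have probability at most $2K/\sqrt L$. For each of them, the expected loss is at most $\sup V(\boldsymbol d;\cdot)+\sum_S\bar V_S$. This case contributes $o(1)$.

This proves (4). The functions $\chi_L$ are continuous, have compact support in $H$, and increase to 1. Applying $\Lambda$ to (4) and letting $L\to\infty$ gives
$$\bar V\le\int V(\boldsymbol d;\mu)\,\mathrm dp+(1-\alpha)V'.$$
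Taking $\boldsymbol d=(q^*,\delta)$ yields $\bar V\le\alpha\bar V+(1-\alpha)V'$. Hence $\alpha=1$, which proves the claim for bounded regret.

Finally, modify an arbitrary rule in $\mathcal D_0$ to select the largest sample mean when $\|\Pi X\|>n$. The modified rule has bounded regret. The modification raises Bayes regret by at most $\mathbb E[2|X-\mu|_\infty;\|\Pi X\|>n]$, which tends to zero. ∎

**Lemma 4.** *If $\emptyset\ne S\subsetneq T\subseteq[K]$, then $\bar V_S<\bar V_T$.*

*Proof.* We use induction on $|T|$. If $|S|=1$, then $\bar V_S=0<\bar V_T$. Otherwise the induction hypothesis lets us apply Lemma 3 to the arms in $S$ and the class $\mathcal D_0$. This gives a prior on $\{\mu:\sum_{a\in S}q_a^*\mu_a=0\}$ with minimal Bayes regret $\bar V_S$.

Extend the prior by giving the arms in $T\setminus S$ mean zero. A best arm still lies in $S$, and the additional components of the projected data are independent noise. The posterior mean vector on $S$ is analytic in the data. It is not identically zero, because the prior is not concentrated at zero. Its weighted sum vanishes, so it has a strictly positive coordinate almost everywhere.

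Thus any invariant rule that selects an arm outside $S$ with positive probability has Bayes regret strictly above $\bar V_S$. The rule $\delta_T$ does select such arms, since its regret is bounded. Its Bayes regret is at most $\bar V_T$. ∎

For the rest of this appendix, **assume that no policy in $\mathcal D_1$ has worst-case regret below $\bar V$.** We will deduce (1). Let $p$ be the prior that Lemmas 3 and 4 provide for $\mathcal D_1$. For $x\in H$, define
$$\nu_x(\mathrm d\mu)=e^{\langle\mu,x\rangle-\|\mu\|^2/2}p(\mathrm d\mu),\qquad m(x)=\frac{\int\mu\,\mathrm d\nu_x}{\nu_x(H)}.$$
The posterior mean $m$ is analytic, and its derivative is the posterior covariance operator.

Let $r(\mu)$ be the regret of $(q^*,\delta)$. We have $r\le\bar V\le\int r\,\mathrm dp$, so $p$ is concentrated on $\{r=\bar V\}$. Also $\delta$ is Bayes within $\mathcal D_0$, so it selects a maximizer of $m_a(x)$ for almost every $x$.

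### B.2 The geometry of the minimax rule

**Lemma 5.** *There is $\gamma>0$ such that, whenever $r(\mu)=\bar V$, the best mean exceeds every other mean by at least $\gamma$.*

*Proof.* Let $b$ be a best arm, let $a\ne b$, and put $g=\mu_b-\mu_a$. Write $\mu^t=\mu+te_a$, and let $P_k(t)$ be the probability of selecting $k$ under $\mu^t$. Then
$$r(\mu^t)=f(t)+(t-g)_+,\qquad f(t)=\sum_k(\mu_b-\mu_k^t)P_k(t).$$
Differentiating the Gaussian density gives $P_k''\ge-P_k/v_a$ and $|P_k'|\le v_a^{-1/2}$. Since $\sum_kP_k''=0$,
$$f''=\sum_k(\max_j\mu_j^t-\mu_k^t)P_k''-2P_a'\ge-M,\qquad M:=\max_j\big(\bar V/v_j+2v_j^{-1/2}\big).$$
Because $\mu$ maximizes $r$, for $t>0$ we have
$$0\ge r(\mu^t)+r(\mu^{-t})-2r(\mu)\ge t-g-Mt^2. \tag{5}$$
Taking $t=1/(2M)$ gives $g\ge1/(4M)$. ∎

Let $B_a\subset H$ be the set where arm $a$ is best by at least $\gamma$. The prior is concentrated on $\bigcup_aB_a$.

**Lemma 6.** *Fix $\eta>0$. For all large $R$, if $x\in H$, $\|x\|\le R$ and $x_a\ge\max_{b\ne a}x_b+\eta R$, then $m_a(x)>m_b(x)$ for every $b\ne a$. Moreover, $p(B_a)>0$ for every $a$.*

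*Proof.* Constants $C$ below do not depend on $R$ or $x$. For $\|y\|\le3R$ and large $R$,
$$\nu_y(H)\ge e^{-CR},\qquad\int_{\|\mu\|>7R}(1+\|\mu\|)\,\mathrm d\nu_y\le e^{-R^2}. \tag{6}$$
The first bound uses any bounded set of positive prior mass. The second uses $\langle\mu,y\rangle-\|\mu\|^2/2\le-\|\mu\|^2/14$ on the domain of integration.

Suppose that $\nu_x(B_b)\ge R^{-2}\nu_x(H)$ for some $b\ne a$. Choose a constant $\theta>0$ with $\theta\|h_{ba}\|\le1$ and $\theta(v_a+v_b)\le\eta/2$. At $x'=x+\theta Rh_{ba}$, arm $a$ still leads by at least $\eta R/2$.

Let $\omega=\min(1,\theta\gamma/15)$, and take $y=x'+w$ with $w\in H$ and $\|w\|\le\omega$. The density of $\nu_y$ with respect to $\nu_x$ is $e^{\theta R(\mu_b-\mu_a)+\langle\mu,w\rangle}$. By (6),
$$\int(\mu_b-\mu_a)\,\mathrm d\nu_y\ge\nu_x(H)\Big(\frac{\gamma}{2R^2}e^{(\theta\gamma-7\omega)R}-CRe^{7\omega R}\Big)-Ce^{-R^2}>0$$
for large $R$. So $\delta$ avoids $a$ almost everywhere on a ball of fixed radius $\omega$ around $x'$. When the true mean is $x'$, the data fall in this ball with a fixed positive probability. Hence $r(x')$ is at least a positive constant times $R$, which contradicts $r\le\bar V$ for large $R$.

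Each $B_b$ with $b\neq a$ therefore has posterior probability below $R^{-2}$. By (6), $m_a(x)-m_b(x)\ge\gamma-C/R>0$. The posterior probability of $B_a$ is then positive, and such points $x$ exist when $\eta$ is small. So $p(B_a)>0$. ∎

Call $x_0\in H$ a *simple tie with normal $n$*, where $n\in H$ is a unit vector, if the following hold. Some arm $a$ and at least one other arm maximize $m(x_0)$, and every maximizer $c\ne a$ satisfies
$$\nabla(m_a-m_c)(x_0)=\lambda_cn\quad\text{with }\lambda_c>0 .$$

**Lemma 7.** *For each $a\ne b$, there are simple ties whose normals are arbitrarily close to $u=h_{ab}/\|h_{ab}\|$.*

*Proof.* Since $K\ge3$, we can choose $z\in H$ with $\|z\|=\frac12$ and $z_a=z_b>z_c$ for all other $c$. Choose $s\in(0,\frac16)$ so that $\min(x_a,x_b)\ge x_c+s$ for all those $c$ whenever $\|x-z\|\le3s$. Fix $\eta\in(0,s)$.

For $0\le t\le2s$, let $E_t\subset H$ be the closed ball with center $R(z+tu)$ and radius $Rs$. For large $R$, Lemma 6 applies to the points of these balls. It shows that $a$ is the unique maximizer of $m(x)$ when $\langle x,u\rangle\ge\eta R$, and that $b$ is the unique maximizer when $\langle x,u\rangle\le-\eta R$.

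Let $G$ be the open set where $a$ is the unique maximizer. Then $E_t\subset G$ for $t\ge s+\eta$, while $E_{s-\eta}\not\subset G$. Let $t^*$ be the largest $t$ with $E_t\not\subset G$. The interior of $E_{t^*}$ lies in $G$, and its boundary contains a point $x_0\notin G$. We have $\langle x_0,u\rangle<\eta R$ and $t^*\ge s-\eta$. So the inward unit normal $n$ at $x_0$ satisfies
$$\langle n,u\rangle\ge1-2\eta/s .$$

At $x_0$, arm $a$ ties for the maximum with at least one arm $c$. For every such $c$, the function $m_a-m_c$ is nonnegative on the ball and zero at $x_0$. Its gradient there is thus $\lambda_cn$ with $\lambda_c\ge0$. Its derivative along $h_{ac}$ is the posterior variance of $\mu_a-\mu_c$. This variance is positive, since otherwise $m_a-m_c$ would be constant. So $\lambda_c>0$. Finally, $\eta$ was arbitrary. ∎

### B.3 Reallocating the last resources

**Lemma 8.** *If a simple tie has normal $n$, then $\sum_kn_k^2q_k\le\sum_kn_k^2q_k^*$ for all $q\in Q$.*

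*Proof.* Let $x_0$, $a$ and $\lambda_c$ be as in the definition, and put $\bar\lambda=\max_c\lambda_c$. Fix $q\in Q$. By continuity we may assume $q>0$.

First observe $(1-\varepsilon)q^*$, with sample means $Y$. Under the prior, $Y=z+\zeta\mathbf 1$, where $z=\Pi Y$ and $\zeta$ is a centered Gaussian of bounded variance, independent of $(\mu,z)$. Next observe $\varepsilon q$, with cumulative rewards $y_k=\varepsilon q_k\mu_k+\sqrt{\varepsilon q_k}\,\xi_k$, where $\xi$ is standard normal. Put
$$W_k=\frac{v_k(y_k-\varepsilon q_kY_k)}{\sqrt\varepsilon}=v_k\sqrt{q_k}\,\xi_k+\sqrt\varepsilon\,v_kq_k(\mu_k-Y_k),$$
and apply $\delta$ to $Y+\sqrt\varepsilon W$. This procedure is invariant. When $q=q^*$, the vector $Y+\sqrt\varepsilon W$ is the overall sample mean, so we recover $(q^*,\delta)$.

Condition on $z=x_0+\sqrt\varepsilon u$ with $\|u\|\le1$. Up to terms free of $\mu\in H$, the log-likelihood of all the data is
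$$\langle\mu,z+\sqrt\varepsilon W\rangle-\tfrac12\|\mu\|^2+\varepsilon\sum_k(q_k-q_k^*)\big(\mu_kY_k-\tfrac12\mu_k^2\big).$$
On the event $\|W\|,|\zeta|\le\varepsilon^{-1/8}$, the Gaussian factor bounds each posterior moment uniformly. The posterior mean is then $m(z+\sqrt\varepsilon\Pi W)+O(\varepsilon^{3/4})$. Expanding $m$ at $x_0$, the posterior expected advantage of the selected arm over arm $a$ is
$$\sqrt\varepsilon\,\bar\lambda\,\big(-\langle n,u+W\rangle\big)_++O(\varepsilon^{3/4}).$$

Given $z$, the variables $\mu$, $\zeta$ and $W$ have uniformly sub-Gaussian tails. By the Cauchy–Schwarz inequality, the complementary event contributes $o(\sqrt\varepsilon)$. Also $W_k\to v_k\sqrt{q_k}\,\xi_k$ in conditional $L^1$, uniformly in $u$. Thus, uniformly in $\|u\|\le1$,
$$\mathbb E[\mu_{\text{selected}}-\mu_a\mid z]=\sqrt\varepsilon\,\bar\lambda\,\mathbb E\big(s(q)Z-\langle n,u\rangle\big)_++o(\sqrt\varepsilon),\qquad s(q)^2=\sum_kn_k^2q_k .$$
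The expectation on the right is strictly increasing in $s(q)$.

Suppose $s(q)>s(q^*)$. Consider the policy that uses $q$ in the second stage when $\|z-x_0\|\le\sqrt\varepsilon$, and $q^*$ otherwise. It belongs to $\mathcal D_1$. Its regret is bounded, because it differs from $(q^*,\delta)$ only when $z$ lies in a bounded set. For small $\varepsilon$, its Bayes regret is strictly below $\bar V$. This contradicts the choice of $p$. ∎

*Proof of Theorem 2.* Apply Lemma 8 to the normals in Lemma 7 and pass to the limit. For every $a\ne b$ and $q\in Q$,
$$v_a^2(q_a-q_a^*)+v_b^2(q_b-q_b^*)\le0,$$
which is (1). So if $q^*$ is not pairwise Neyman, some policy in $\mathcal D_1$ has worst-case regret strictly below $\bar V$. ∎

## C Unbalanced allocations

We keep the notation of Appendix B.

### C.1 Proof of Proposition 1

For $h\in H$, take $c_a=q_a^*h_a$. The first-order condition for this contrast is
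$$\sum_a(q_a^*-q_a)h_a^2\ge0\qquad\text{for all }q\in Q .$$
Given any policy, we can therefore enlarge its probability space by a vector $Y\in H$ with the following law under $\mathbb P_0$. Conditionally on $\mathcal F_1$, it is a centered Gaussian with $\operatorname{Var}\langle h,Y\rangle=\sum_a(q_a^*-q_a(1))h_a^2$.

Define $\tilde X\in H$ by $\langle h,\tilde X\rangle=\sum_ah_ax_a(1)+\langle h,Y\rangle$ for $h\in H$. For every $\mu\in H$,
$$\mathbb E_0\big[e^{\langle\mu,\tilde X\rangle-\|\mu\|^2/2}\mid\mathcal F_1\big]=\frac{\mathrm d\mathbb P_\mu}{\mathrm d\mathbb P_0}.$$
Taking expectations shows that $\tilde X$ is standard Gaussian under $\mathbb P_0$.

Now consider the invariant rule for $q^*$ that, on seeing $\Pi X=x$, selects $a$ with probability $\mathbb P_0(\text{the policy selects }a\mid\tilde X=x)$. By the same identity, it has the same regret as the policy at every $\mu\in H$. The policy therefore has worst-case regret at least $\bar V$. ∎

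### C.2 Proof of Proposition 2

The constraints of $Q$ are exactly (1). By Theorem 2 and uniqueness, $q^*$ is the only candidate. Suppose it is minimax, so that all of Appendix B applies.

*Step 1: every simple tie has a normal parallel to some $h_{ab}$.* Put $c_k=n_k/v_k$, so that $c_1+c_2+c_3=0$. If no $c_k$ vanishes, the largest in absolute value, $c_j$, satisfies $c_j^2>\sum_{k\ne j}c_k^2$. Raise $q_j^*$ by $t/v_j^2$ and lower each other $q_k^*$ by $t/v_k^2$. For small $t>0$, the resulting point lies in $Q$ and violates Lemma 8.

*Step 2: $\delta$ has the form $\arg\max_k(X_k+\beta_k)$.* Along every line in direction $h_{ab}$, the function $\int(\mu_a-\mu_b)\,\mathrm d\nu_x$ is strictly increasing. It takes both signs, because $p(B_a)$ and $p(B_b)$ are positive. So $\{m_a=m_b\}$ is an analytic graph in the plane $H$.

A simple tie cannot involve all three arms. If it did, the posterior covariance would have rank one and $p$ would lie on a line. All normals would then be parallel, contrary to Lemma 7.

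Near a tie of exactly two arms, every point of the corresponding curve is a simple tie. By Step 1 and analyticity, that curve is a line. Lemma 7 supplies three different normals, so all three curves are lines. They meet where $m_1=m_2=m_3$. The regions of $\delta$ are thus three cones with a common vertex, and Lemma 6 identifies their directions. This gives the stated form.

Every invariant minimax rule is Bayes for $p$, so it equals $\delta$ almost everywhere. By the symmetry of arms 2 and 3, we may take $\beta_2=\beta_3=0$.

Below, constants do not depend on $\eta$. The value $\bar V$ lies between two positive constants, since it is at least $\bar V_{\{1,2\}}$ and at most $2\mathbb E|X-\mu|_\infty$. Sending $\mu_3\to-\infty$ with $\mu_2-\mu_1=\beta_1$ shows that $|\beta_1|\le2\bar V$.

*Step 3: some maximizer of $r$ has a gap of order at most $\eta$ between its two best arms.* Every maximizer in $B_1$ has $\mu_2=\mu_3$. This follows from the last paragraph of the proof of Lemma 2, which requires of the best arm only that its reversed hazard rate $\lambda_1$ be decreasing. Up to a common shift, such a maximizer is $(\Delta,0,0)$. Gaussian tails and the lower bound on $\bar V$ give $\Delta\le C$.

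Take $x_0$ on the line $\{m_1=m_2\}$. Project the signed measure $(\mu_1-\mu_2)\nu_{x_0}(\mathrm d\mu)$ onto $h_{12}^\perp$. Its Laplace transform vanishes, so the projection is zero. The positive mass contributed by $B_1$ must therefore be cancelled. Hence some maximizer has the form
$$\mu'=(\Delta,0,0)-s\,h_{12}=(\Delta-s,\ s\eta,\ 0),\qquad\mu_2'>\mu_1',$$
with $0<\Delta\le C$. In particular $s>0$, and arm 2 is best at $\mu'$.

Selecting arm 3 contributes $O(\sqrt\eta)$ to regret at $\mu'$. Since $r(\mu')=\bar V$, Gaussian tails give $\mu_2'-\mu_1'\le C$ for small $\eta$. So $s$ is bounded, and
$$g:=\mu_2'-\mu_3'=s\eta=O(\eta).$$

*Step 4: that gap is at least of order $\sqrt\eta$.* Repeat the proof of Lemma 5 at $\mu'$, with $b=2$ and $a=3$. Now
$$f(t)=(\mu_2'-\mu_1')P_1(t)+(g-t)P_3(t),\qquad P_1=\mathbb E\,\Phi\big(\mu_1'+\beta_1-\max(X_2,X_3)\big).$$
The integrand in $P_1$ is 1-Lipschitz in $X_3$, so $|P_1''|\le\eta^{-1/2}$. We also have $|P_3'|\le\eta^{-1/2}$ and $|P_3''|\le2/\eta$. Hence $|f''|\le C'/\sqrt\eta$ for $|t|\le\sqrt\eta$, with a constant $C'\ge1$.

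Inequality (5), with $M=C'/\sqrt\eta$ and $t=\sqrt\eta/(2C')$, gives $g\ge\sqrt\eta/(4C')$. For small $\eta$, this contradicts Step 3. ∎
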